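# Tensor Structure Selection: Instance-Optimal Theory and a Distribution-Free Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models for tensor data come in several formats, including CP, Tucker and tensor train, and an analyst must decide which of them the data support. We determine how many observations this decision takes. For every core tensor and every bounded-rank format preserved by mode-wise linear maps, we give a critical sample size for rejecting the format in a Gaussian tensor factor model. It is defined by the distance from the core to the format after each mode has been shrunk by an explicit fixed point. Below a constant multiple of this size, no test has nontrivial power, even with observed factors. Above a constant multiple, one selector succeeds for all formats simultaneously, provided the sample size is at least the side length and the factors exceed the noise level. The selector also has finite-sample validity under a symmetry condition that requires no moments. There is no logarithmic loss and no eigengap assumption. For well-conditioned cores, the critical size is dimension-free. For other cores of side length $d$, it can scale as $d^{1/2},d^{3/4},d^{5/6},\dots$ or $d$, so a component can be certified long before it can be estimated.

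## 1 Introduction

Tensor observations in imaging, genomics and network analysis are often modeled as a low-rank signal plus an idiosyncratic refinement. For matrices, low rank has one meaning. For tensors it has many, and the choice among them determines the latent representation used in all later analysis.

Chen, Li, Zheng and Pei (2026) ask for a way to make this choice with *distribution-free, finite-sample validity*. Their selector compares two fitted networks through a conformal ROC band. Its guarantees are limit statements that assume local exchangeability and a consistent predictor. They also count a tie as a success, so they do not say when the selector reaches a decision.

This leaves a basic question: *when can the data rule out a tensor format at all?* The usual approach estimates the loadings and then examines the fitted core. It requires every mode-wise singular value to exceed the recovery threshold. We show that this requirement can overstate the necessary sample size by a power of the dimension, and we find the correct requirement for each core.

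Our contributions are as follows.

- *A Formula for Every Core and Format.* We define a critical sample size $n^*$ through a fixed-point equation and a minimization, both in the dimension of the core.
- *An Unconditional Lower Bound.* When $n\ll n^*$, some member of the format generates nearly the same distribution as the true core. This bound applies to all tests, including those based on prediction.
- *A Distribution-Free Selector.* We construct one confidence set for the signal space that is valid in finite samples and attains $n^*$ for all formats at once.
- *New Thresholds.* Even for Tucker rank, the formula yields infinitely many distinct exponents below the recovery threshold.

### 1.1 Related Work and Distinctions

The closest work falls into three groups.

**Rank and structure in tensor factor models.** Han, Chen and Zhang (2022) give consistent rank estimators. Babii, Ghysels and Pan (2023) test the number of factors, and Cen and Lam (2025) test Kronecker product structure. These procedures treat particular formats and have asymptotic guarantees. Zhang and Xia (2018) determine estimation limits in terms of the smallest mode-wise singular value. Our bounds match separately at each core, in the instance-optimal sense of Valiant and Valiant (2017).

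**Detection in spiked tensors.** Tests against pure noise are well understood (Richard and Montanari, 2014; Perry, Wein and Bandeira, 2020; Chen, Handschy and Lerman, 2021; Azaïs, Dalmao and De Castro, 2026). In structure selection, both hypotheses contain a signal. Rush et al. (2023) and Skeja et al. (2026) prove low-degree bounds for such problems in community models.

Our fixed-point equation is the state evolution of tensor estimation (Lesieur et al., 2017; Barbier, Macris and Miolane, 2017). That literature uses it to describe overlaps of order one. We show that it governs testing through overlaps as small as $d^{-1/2}$, with different scales in different directions. The proof uses a conditional form of the second-moment method (Ingster and Suslina, 2003). It also uses overlap concentration from log-concavity, as in Barbier, Panchenko and Sáenz (2022).

**Exact inference.** Spector et al. (2024) give an exact nonparametric test for factor models with known loadings, based on splitting the coordinates. Our loadings are unknown. We combine classical sign flips with test inversion in the manner of Anderson and Rubin (1949) and with block holdout as in Owen and Perry (2009). Validity follows by a standard argument. The new part is the choice of statistics that makes the test optimal.

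**Organization.** Section 2 defines formats and the critical sample size. Section 3 describes the selector, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the appendices.

## 2 Formats and the Critical Sample Size

We observe
$$X_i=S_i+V_i\in\mathbb R^{D_1\times\cdots\times D_M},\qquad i=1,\dots,n,$$
where $S_i$ is the signal and $V_i$ is the refinement. Fix the order $M\ge2$, a rank bound $r$ and an aspect ratio $\kappa$. Put $d=\min_mD_m$ and assume $\max_mD_m\le\kappa d$.

**Notation.** A tensor $G$ may carry an extra mode $0$, with slices $G_k$. Its mode-$m$ unfolding is $G_{(m)}$. For a tuple of matrices $J=(J_1,\dots,J_M)$, write
$$G\times J=G\times_1J_1\cdots\times_MJ_M,\qquad J_{-m}=I\otimes\bigotimes_{l\ne m}J_l,$$
where $I$ acts on mode $0$. Thus $(G\times J)_{(m)}=J_mG_{(m)}J_{-m}^\top$. Operations and inequalities on tuples are componentwise.

The symbol $\|\cdot\|$ denotes the Frobenius norm of a tensor and the operator norm of a matrix. For positive semidefinite $J$, put $\|G\|_J=\|G\times J^{1/2}\|$. The injective norm $\|G\|_{\rm inj}$ is the largest inner product of $G$ with a unit rank-one tensor.

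### 2.1 Tensor Formats

A structural assumption restricts the linear space in which the signals lie. For a space $L$ of tensors, let $U_m(L)$ be the span of all mode-$m$ fibers of its elements.

**Definition 1 (Format).** A *format* $\mathcal F$ is a nonempty collection of linear spaces of order-$M$ tensors, of arbitrary side lengths, such that for every $L\in\mathcal F$:

1. every subspace of $L$ belongs to $\mathcal F$;
2. $\{G\times J:G\in L\}\in\mathcal F$ for every tuple of linear maps $J$;
3. $\dim U_m(L)\le r$ for all $m$.

The format *holds* if $\operatorname{span}(S_1,\dots,S_n)\in\mathcal F$. For a tensor $C$ with a mode $0$, we write $C\in\mathcal F$ if the span of its slices belongs to $\mathcal F$.

The CP format requires $L$ to lie in the span of $R$ rank-one tensors. The Tucker format requires $\dim U_m(L)\le R_m$. Tensor-train, hierarchical Tucker, tensor-ring and block-term formats arise by stacking a basis of $L$ along mode $0$ and bounding the corresponding ranks. A format need not be closed or smooth.

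### 2.2 Model Formulation and Assumptions

Split the indices of mode 1 into two halves, and mark the two parts of a tensor by $\flat$ and $\sharp$. Validity requires only the following condition.

**Condition 2 (Symmetric refinement).** Given all $S_i$ and all $V_i^\flat$, the tensors $V_1^\sharp,\dots,V_n^\sharp$ are independent, and each $V_i^\sharp$ has the same law as $-V_i^\sharp$.

The signals are arbitrary. The refinement may be sparse, heavy-tailed, heteroskedastic and dependent within each half, and its magnitude may depend on the signal. Symmetry can also be created. If the $V_i$ are i.i.d., independent of the signals and have independent halves, then the differences $X_{2i}-X_{2i-1}$ satisfy Condition 2.

We measure power in the Gaussian tensor factor model. For a core $C\in\mathbb R^{q\times r\times\cdots\times r}$ with $q\le r^M$, let $\mathbb P_C$ be the law of
$$X_i=\Big(\sum_{k=1}^qf_{ik}C_k\Big)\times A+\sigma Z_i,\qquad i=1,\dots,n.\tag{1}$$
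The factors $f_i$ and the tensors $Z_i$ are standard Gaussian. The loadings $A_m\in\mathbb R^{D_m\times r}$ have i.i.d. $N(0,1/d)$ entries. All these variables are independent.

### 2.3 Visibility and the Critical Sample Size

Let $\Theta$ be a core, to be thought of as $\sqrt n\,C/\sigma$. For a positive semidefinite tuple $J$, define
$$\Gamma_m(J)=\Theta_{(m)}J_{-m}\Theta_{(m)}^\top,\qquad \Phi_m(J)=\Gamma_m(J)\big(dI+\Gamma_m(J)\big)^{-1}.$$
The map $\Phi$ is monotone in the positive semidefinite order. Its iterates from $J=I$ therefore decrease to a largest fixed point $H=H(\Theta)$. Every $J$ with $J\preceq\Phi(J)$ satisfies $J\preceq H$.

We call $H_m$ the *visibility* of mode $m$. Informally, $v^\top H_mv$ is the squared correlation with which the loading $A_mv$ can be estimated.

**Definition 3 (Critical sample size).** With $C'$ ranging over cores of the same size as $\Theta$, put
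$$\rho(\Theta,\mathcal F)=\inf_{C'\in\mathcal F}\Big\{\|\Theta-C'\|_{H(\Theta)}+\frac{\|\Theta-C'\|}{\sqrt d}\Big\},$$
$$n^*(C,\mathcal F)=\inf\big\{x>0:\rho(\sqrt x\,C/\sigma,\mathcal F)\ge1\big\},\qquad \inf\emptyset=\infty.$$

The first term of $\rho$ measures the discrepancy along loadings that can be partly learned. The second measures a discrepancy large enough to be found by searching all directions.

Formats are cones, and $H(t\Theta)\succeq H(\Theta)$ for $t\ge1$. Hence
$$\rho(t\Theta,\mathcal F)\ge t\,\rho(\Theta,\mathcal F),\qquad t\ge1.\tag{2}$$

## 3 A Distribution-Free Structure Selector

The selector takes only $r$ and a level $\alpha$ as inputs. Put $t_0=Mr$. Divide the sample into $t_0+4$ equal batches, discarding any remainder: a score batch, training batches $0,\dots,t_0$, a calibration batch and a test batch. A *Tucker fit* of a tensor $Y$ is a tuple $\widehat U$ of matrices with $r$ orthonormal columns that maximizes $\|Y\times\widehat U^\top\|$.

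**Step 1: Factor scores.** Stack the $X_i^\flat$ of the score batch along mode $0$, and compute their Tucker fit $\widehat U^\flat$. For each other batch $\mathcal I$, form the matrix with rows $\operatorname{vec}(X_i^\flat\times\widehat U^{\flat\top})$, $i\in\mathcal I$. Let the columns of $W$ be an orthonormal basis of its column space, and let $w_i$ be the rows of $W$. For signs $s\in\{\pm1\}^{\mathcal I}$, define
$$Y_{\mathcal I}(s)=\sum_{i\in\mathcal I}s_i\,w_i\otimes X_i^\sharp,\qquad Y_{\mathcal I}=Y_{\mathcal I}(\mathbf 1).$$

**Step 2: Training.** Let $\widehat U^0$ be a Tucker fit of $Y_0$. For $t=1,\dots,t_0$, let $\widehat U_m^t$ be an orthonormal basis of the joint column space of $\widehat U_m^{t-1}$ and $(Y_t)_{(m)}\widehat U_{-m}^{t-1}$.

**Step 3: Calibration.** Put $\Lambda_m(s)=(Y_{\rm ca}(s))_{(m)}\widehat U_{-m}^{t_0}$. Let $\widetilde P_m$ be the projection onto the column space of $\Lambda_m(\mathbf 1)$. For a candidate signal space $L$, define
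$$a_m(L,s)=\min_{\|x\|=1}\operatorname{dist}\big(\Lambda_m(s)x,\,U_m(L)\big).$$
Let $p_m(L)$ be the fraction of $s$ with $a_m(L,s)\le a_m(L,\mathbf 1)$. A small value shows that the candidate fits the calibration noise too well.

**Step 4: Testing.** Define
$$\nu(G)=\|G\times\widetilde P\|+\frac{\|G\|_{\rm inj}}{\sqrt d},\qquad \tau_L(Y)=\max_{\|x\|\le1}\ \inf_{G\in L}\ \nu\big(Y\times_0x^\top-G\big).$$
Let $p_0(L)$ be the fraction of $s$ with $\tau_L(Y_{\rm tst}(s))\ge\tau_L(Y_{\rm tst})$.

**Step 5: Selection.** Form the confidence set
$$\mathcal L=\Big\{L:\ \min_{0\le m\le M}p_m(L)>\frac{\alpha}{M+1}\Big\}.$$
Reject a format if it has no member in $\mathcal L$. Given formats in order of preference, select the first one that is not rejected.

## 4 Statistical Guarantees for Structure Selection

### 4.1 Finite-Sample Validity and Instance Optimality

**Proposition 4 (Distribution-free validity).** Under Condition 2, with probability at least $1-\alpha$, the selector rejects no format that holds.

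The main result shows that this selector uses, up to a constant, the fewest observations possible.

**Theorem 5 (Sample complexity of structure selection).** Let $\alpha,\eta\in(0,1)$. There is a constant $K=K(M,r,\kappa,\alpha,\eta)$ such that the following hold for all $d\ge K$ and every core $C$.

**(i) Lower bound.** For every format $\mathcal F$ with $n\le n^*(C,\mathcal F)/K$, there is $C'\in\mathcal F$ such that
$$\operatorname{TV}(\mathbb P_C,\mathbb P_{C'})\le\eta.$$
This remains true if the factors are observed. In particular, every level-$\alpha$ test of $\mathcal F$ has power at most $\alpha+\eta$ at $C$.

**(ii) Upper bound.** Suppose that $n\ge d$ and that all $q$ singular values of $C_{(0)}$ are at least $K\sigma$. With $\mathbb P_C$-probability at least $1-\eta$, the selector rejects every format $\mathcal F$ with
$$n\ge K\,n^*(C,\mathcal F).$$
If the factors are observed and used as the rows in Step 1, the condition on $C_{(0)}$ is unnecessary.

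**Interpretation.** Part (i) covers tests that know $C$ and $\sigma$ and are valid only under Gaussian noise. It also covers tests that use responses generated from the factors. Under the conditions of (ii), such advantages save at most a constant factor in sample size.

**Remark 1.** The condition on $C_{(0)}$ says that the factors could be estimated to constant accuracy if the loadings were known. Pervasive factors have singular values of order $d^{M/2}$ in this normalization. No condition is placed on $C_{(1)},\dots,C_{(M)}$.

**Remark 2 (A single tensor).** Suppose we observe only $\Theta\times A+Z$, with $Z$ standard Gaussian. The simulation at the end of Appendix B converts this tensor into $n=d$ observations with known factors. Hence $\mathcal F$ can be rejected when $\rho(\Theta/K,\mathcal F)\ge1$. By Appendix B, it cannot be rejected when $\rho(K\Theta,\mathcal F)<1$. Neither statement places any other condition on $\Theta$.

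### 4.2 Optimal Rates for Particular Structures

In this subsection, $d\ge K$ and the implicit constants depend only on $M$ and $r$.

**Corollary 6 (Dimension-free selection).** Let $\delta=\inf_{C'\in\mathcal F}\|C-C'\|>0$. Let $\lambda$ be the smallest nonzero singular value among $C_{(1)},\dots,C_{(M)}$. Then
$$\frac{\sigma^2}{\delta^2}\ \lesssim\ n^*\ \lesssim\ \min\Big\{\frac{d\sigma^2}{\delta^2},\ \frac{\sigma^2}{\delta^2}+\frac{d\sigma^2}{\lambda^2}\Big\}.$$

Thus a Tucker core at distance $\delta\le\lambda/\sqrt d$ from a CP format has $n^*\asymp\sigma^2/\delta^2$. This includes cores near degenerate or nonidentifiable CP decompositions.

**Corollary 7 (Certifiable Tucker rank).** Let $k<r$, and let $\mathcal F$ be the format with mode-$m$ rank at most $k$ and other ranks at most $r$. Writing $\lambda_{k+1}$ for the $(k+1)$th largest eigenvalue,
$$n^*\asymp\inf\big\{x>0:\ \lambda_{k+1}\big(H_m(\sqrt x\,C/\sigma)\big)\ge d^{-1/2}\big\}.$$

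Estimating a loading requires visibility of order one. Certifying that it exists requires visibility only $d^{-1/2}$.

**Corollary 8 (Infinitely many thresholds).** Let $M=3$ and $q=1$. For $\ell\ge1$, take an orthonormal basis $e_*,e_0,e_1,\dots,e_\ell$. For $\lambda\ge\sqrt d\,\theta>0$, put
$$C=\lambda\big(e_*^{\otimes3}+e_0^{\otimes3}\big)+\theta\sum_{\substack{1\le j\le\ell\\ j\text{ odd}}}e_j\otimes e_{j-1}\otimes e_*+\theta\sum_{\substack{1\le j\le\ell\\ j\text{ even}}}e_{j-1}\otimes e_j\otimes e_0.$$
Let $\mathcal F$ assert that the mode containing $e_\ell$ has rank below its true value. Then
$$n^*\asymp\frac{\sigma^2}{\theta^2}\,d^{\,1-1/(2\ell)}.$$

For every $\ell$, the nonzero mode-wise singular values of this core have order $\lambda$ or $\theta$. Their orders therefore do not determine the sample complexity. Information passes from the strong components along the chain $e_1,e_2,\dots$, and each link multiplies the visibility by about $n\theta^2/(d\sigma^2)$.

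## 5 Conclusion

One quantity, the distance $\rho$, determines when a bounded-rank tensor format can be rejected. A single distribution-free selector attains this limit for all formats.

The result has several limits. The order and rank bound are fixed, the side lengths are comparable, and the constants are large. For latent factors, the upper bound needs the two conditions in Theorem 5(ii). The selector also involves nonconvex optimization, and we do not claim polynomial running time. Testing the zero format already contains tensor PCA detection, so a computational gap is expected for $M\ge3$.

## Appendix A: Properties of the Fixed Point

Throughout the appendices, $\sigma=1$ and $d$ is large. The word "bounded", the symbol $\lesssim$ and the letter $K$ refer to constants depending only on $(M,r,\kappa,\alpha,\eta)$. For positive semidefinite matrices, $J\lesssim J'$ means $J\preceq KJ'$.

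We use three standard facts.

- **(F1)** If the ranks of $G$ in modes $1,\dots,M$ are bounded, then $|\langle G,G'\rangle|\lesssim\|G\|\,\|G'\|_{\rm inj}$. In particular, $\|G\|\lesssim\|G\|_{\rm inj}$.
- **(F2)** A standard Gaussian tensor with side lengths at most $N$ has injective norm $\lesssim\sqrt N$ with probability at least $1-e^{-N}$.
- **(F3)** Suppose a probability measure has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq aI$. Then every 1-Lipschitz function has variance at most $1/a$. It deviates from its mean by more than $t$ with probability at most $2e^{-at^2/2}$ (Bakry, Gentil and Ledoux, 2014).

The first lemma replaces $\Phi$ by a polynomial map with bounded coefficients, however large $\Theta$ is.

**Lemma 9.** Let $P$ be a tuple of orthogonal projections with
$$\|\Theta-\Theta\times P\|\lesssim\sqrt d,\qquad P_m\Gamma_m(P)P_m\succeq dP_m.\tag{3}$$
There are bounded matrices $b_m,c_m$ such that $\Psi_m^\varepsilon(J)=b_mb_m^\top+\varepsilon^2c_mJ_{-m}c_m^\top$ has the following properties.

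(a) The map $\Phi$ of the core $\varepsilon\Theta$ is bounded above by $\Psi^\varepsilon$.

(b) For the core $\Theta$, we have $\Psi^1(J)\lesssim\Phi(J)$ whenever $P\lesssim J\lesssim I$.

If $P_m$ commutes with $\Gamma_m(P)$, then $b_m=P_m$ and $c_m=(I-P_m)\Theta_{(m)}/\sqrt d$.

*Proof.* Fix $m$ and abbreviate $\Theta_{(m)}$ to $\Theta$. Let $E$ be the Moore–Penrose inverse of $P_m\Theta P_{-m}$. By (3),
$$E=P_{-m}EP_m,\qquad P_m\Theta E=P_m,\qquad\|E\|\le d^{-1/2}.$$
Also, $E\Theta=E(P_m\Theta P_{-m})+E\Theta(I-P_{-m})$ is bounded.

Put $b_m=\Theta E$ and $c_m=(I-b_m)\Theta/\sqrt d$. Both are bounded, because
$$b_m=P_m+(I-P_m)\Theta E,\qquad\sqrt d\,c_m=(I-P_m)\Theta(I-E\Theta).$$
The last assertion of the lemma follows from $b_m=\Gamma_m(P)P_m(P_m\Gamma_m(P)P_m)^+$.

Diagonalizing $\Gamma_m(J)$ gives
$$v^\top\Phi_m(J)v=\min_{x+z=v}\big\{\|x\|^2+\|J_{-m}^{1/2}\Theta^\top z\|^2/d\big\}.$$
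For (a), apply this formula to $\varepsilon\Theta$ and take $x=b_m^\top v$.

For (b), take any decomposition $v=x+z$. Then
$$\|b_m^\top z\|\le\|P_{-m}\Theta^\top z\|/\sqrt d,\qquad\sqrt d\,c_m^\top z=\Theta^\top z-(E\Theta)^\top P_{-m}\Theta^\top z.$$
Since $P\lesssim J\lesssim I$, these give $z^\top\Psi_m^1(J)z\lesssim\|J_{-m}^{1/2}\Theta^\top z\|^2/d$. Together with $x^\top\Psi_m^1(J)x\lesssim\|x\|^2$, this proves (b). ∎

**Lemma 10 (Comparison).** Let the $c_m$ be bounded, let $J,G$ be bounded positive semidefinite tuples, and let $\delta\ge0$. Suppose that
$$c_mJ_{-m}c_m^\top\lesssim J_m,\qquad G_m\preceq K\big(J_m+\varepsilon^2c_mG_{-m}c_m^\top+\delta I\big).$$
If $\varepsilon$ is below a sufficiently small constant, then $G\preceq2K(J+\delta I)$.

*Proof.* Let $\gamma\ge0$ be minimal with $G\preceq2KJ+\gamma I$. Since $\gamma$ is bounded, expanding the Kronecker product gives $G_{-m}\lesssim J_{-m}+\gamma I$. Hence
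$$G_m\preceq(K+K'\varepsilon^2)J_m+(K'\varepsilon^2\gamma+K\delta)I.$$
For small $\varepsilon$, minimality gives $\gamma\le\gamma/2+K\delta$. ∎

**Lemma 11.** Let $H=H(\Theta)$ and $H^+=H+d^{-1/2}I$.

(a) There are orthogonal projections $P$ with $\|\Theta-\Theta\times P\|\lesssim\sqrt d$ such that $c_m=(I-P_m)\Theta_{(m)}/\sqrt d$ satisfies
$$P_m+c_mH_{-m}c_m^\top\lesssim H_m.$$

(b) Let $\Pi_m$ be the spectral projection of $H_m$ onto $[d^{-1/2},1]$. Then
$$\|\Theta-\Theta\times\Pi\|_{H^+}+\|\Theta-\Theta\times\Pi\|/\sqrt d\lesssim1.$$

*Proof.* (a) Choose orthogonal projections $P$ that maximize
$$\|\Theta\times P\|^2-2^{M-1}d\sum_m\operatorname{rank}P_m.\tag{4}$$
Comparison with $P=I$ gives $\|\Theta-\Theta\times P\|^2\lesssim d$.

As a function of $P_m$, the objective is $\operatorname{tr}\{P_m(\Gamma_m(P)-2^{M-1}dI)\}$ plus a constant. Therefore $P_m$ commutes with $\Gamma_m(P)$, and $\Gamma_m(P)\succeq2^{M-1}dP_m$. It follows that $\Phi(P/2)\succeq P/2$, so $H\succeq P/2$. Now apply Lemma 9(b) with $J=H=\Phi(H)$.

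(b) Since $\Gamma_m(H)=dH_m(I-H_m)^{-1}$, we have
$$\operatorname{tr}\{(I-\Pi_m)\Gamma_m(H)\}\lesssim\sqrt d.\tag{5}$$
As $P\preceq2H$, this gives $\|(I-\Pi_m)\Theta_{(m)}P_{-m}\|^2\lesssim\sqrt d$. Also $\|\Theta_{(m)}(I-P_{-m})\|\lesssim\sqrt d$. Summing over $m$ yields $\|\Theta-\Theta\times\Pi\|\lesssim\sqrt d$.

Split $\Theta-\Theta\times\Pi$ into blocks according to the modes in which $I-\Pi_m$ acts, and use
$$H_m^+\preceq2H_m\Pi_m+2d^{-1/2}(I-\Pi_m).$$
A block with one such mode has bounded $H^+$-norm by (5). A block with at least two has squared $H^+$-norm $\lesssim d^{-1}\|\Theta-\Theta\times\Pi\|^2\lesssim1$. ∎

The next lemma shows that $Mr$ training rounds suffice, whatever the dimension and the core.

**Lemma 12 (Bounded number of rounds).** Let $P$ satisfy (3). Let $G^0\preceq\cdots\preceq G^{t_0}$ be bounded positive semidefinite tuples with $P\lesssim G^0$ and $\Phi(G^t)\lesssim G^{t+1}$. Then $H(\varepsilon\Theta)\lesssim G^{t_0}$ for a sufficiently small constant $\varepsilon$.

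*Proof.* Put $J^0=P$ and $J^{t+1}=J^t+\Psi^1(J^t)$. Lemma 9(b) and induction give $J^t\lesssim G^t$ for $t\le t_0$. We claim that
$$J^{t_0+1}\lesssim J^{t_0}.\tag{6}$$
Given (6), Lemma 9(a) lets us apply Lemma 10 with $G=H(\varepsilon\Theta)$, $J=J^{t_0}$ and $\delta=0$. This proves the lemma.

To prove (6), write $J_m^t=N_m^tN_m^{t\top}$, where
$$N_m^0=P_m,\qquad N_m^{t+1}=[\,N_m^t,\ b_m,\ c_mN_{-m}^t\,].$$
These matrices are polynomial in $(P,b,c)$, which lies in a fixed ball. Suppose no constant works in (6) throughout that ball. Then, for some $m$, the bounded semialgebraic set
$$\big\{(P,b,c,v,y):\ \|v\|=1,\ 0<y\le1,\ \|(N_m^{t_0})^\top v\|<y\,\|(N_m^{t_0+1})^\top v\|\big\}$$
has a limit point with $y=0$. The curve selection lemma (Bochnak, Coste and Roy, 1998, Proposition 8.1.13) gives a real-analytic curve that equals this point at $x=0$ and lies in the set for small $x>0$.

Work along this curve, over the ring $\mathcal O$ of convergent power series in $x$. This ring is a local principal ideal domain. Let $\mathcal N^t\subset\mathcal O^{Mr}$ be the direct sum of the column modules of $N_1^t,\dots,N_M^t$, and put $\mathcal N=\bigcup_t\mathcal N^t$. The vector space $\mathcal N/x\mathcal N$ has dimension at most $Mr$.

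The images of the $\mathcal N^t$ in this space increase. By multilinearity of the recursion, once two consecutive images agree, all later ones agree. Thus $\mathcal N^{t_0}+x\mathcal N=\mathcal N$, and Nakayama's lemma gives $\mathcal N^{t_0}=\mathcal N$.

Consequently $N_m^{t_0+1}=N_m^{t_0}Q(x)$ for a matrix $Q$ that is analytic at $0$. This contradicts the defining inequality as $y(x)\to0$. ∎

## Appendix B: Proof of Theorem 5(i)

We first show that the data reveal no more about the loadings than $H$ allows. We then add a perturbation that moves the core into the format and cannot be detected.

### B.1 The Posterior of the Loadings

Fix $\Theta$, and take $H,P,c$ from Lemma 11. Reveal $A^\circ=AP$, and condition on a value with bounded norm. The excluded values have probability at most $e^{-d}$. The hidden part $B=A(I-P)$ is an independent Gaussian vector with covariance $I/d$ on its support.

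Let $\varepsilon$ be small. The implicit constants below do not depend on $\varepsilon$. Given $A^\circ$, observing $\varepsilon\Theta\times A+Z$ is equivalent to observing
$$Y=T(B)+Z,\qquad T(B)=\varepsilon(\Theta-\Theta\times P)\times A.$$

Let $\Omega$ be a Euclidean ball of bounded radius with $\mathbb P(B\notin\Omega)\le e^{-d}$. Let $\mu$ be the posterior law of $B$ given $Y$, conditioned on $\Omega$. Put
$$\bar A_m=\mathbb E_\mu A_m,\qquad G_m=\bar A_m^\top\bar A_m.$$
For two independent draws from $\mu$, with loadings $A$ and $A'$, put
$$Q_m=A_m^\top A_m',\qquad\xi=\sqrt d\,\max_m\|Q_m-G_m\|.$$

**Lemma 13.** For sufficiently small $\varepsilon$, with probability at least $1-\eta/8$ over $Y$,
$$G\lesssim H+I/d,\qquad\mathbb E_{\mu\otimes\mu}\exp(\xi^2/K)\le2.$$

*Proof.* **Step 1: Log-concavity.** On $\Omega$, the map $T$ and its first two derivatives have norm $\lesssim\varepsilon\sqrt d$. Moreover, $D^2T[h,h]$ has bounded mode ranks.

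Let $\mathcal E=\{Y:\|Y\|_{\rm inj}\le K\sqrt d\}$. This set is convex. For a suitable $K$, it contains $Y$ whenever $B\in\Omega$ and $Z$ satisfies (F2). For $Y\in\mathcal E$, (F1) bounds the Hessian of the negative log posterior on $\Omega$:
$$d\|h\|^2+\|DT[h]\|^2-\langle Y-T,D^2T[h,h]\rangle\ge(1-K\varepsilon)d\|h\|^2\ge\tfrac d2\|h\|^2.$$
The entries of $Q_m$ have bounded Lipschitz constants on $\Omega^2$, and $Q_m$ has mean $G_m$. Hence (F3) gives the bound on $\xi$. It also gives
$$\|\operatorname{Cov}_\mu(A)\|\lesssim1/d,\qquad\|\operatorname{Cov}_\mu(T)\|\lesssim1.\tag{7}$$

**Step 2: Concentration of the posterior mean.** The derivative of $\bar A$ with respect to $Y$ is $\operatorname{Cov}_\mu(A,T)$. By (7), its norm is $\lesssim d^{-1/2}$ on $\mathcal E$.

Thus $\|\bar A_mv\|$ is a $K\|v\|/\sqrt d$-Lipschitz function of the standard Gaussian vector $(\sqrt dB,Z)$, on a set of probability at least $1-2e^{-d}$. It is bounded everywhere by $K\|v\|$. Extend it from that set with the same Lipschitz constant and bound. Then (F3) gives
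$$\big(\mathbb E\|\bar A_mv\|^{2M}\big)^{1/M}\lesssim v^\top\bar G_mv,\qquad\bar G_m:=\mathbb EG_m+I/d.$$
So $\zeta_m=\operatorname{tr}(\bar G_m^{-1}G_m)$ has a bounded $M$th moment. Since $G_m\preceq\zeta_m\bar G_m$, Hölder's inequality yields
$$\mathbb E\,G_{-m}\lesssim\bar G_{-m}.\tag{8}$$

**Step 3: A recursion for $\bar G$.** Fix a unit vector $v$ with $P_mv=0$. Put
$$x=A_mv,\qquad g=A_{-m}c_m^\top v,\qquad u(Y)=\mathbb E[g\mid Y].$$
In this step, a subscript $i$ on a tensor denotes its $i$th slice in mode $m$. The derivative of $T$ with respect to $x_i$ is $\varepsilon\sqrt d\,g$ on slice $i$ and zero elsewhere. Integration by parts in $x_i$, under the unrestricted posterior, gives
$$\mathbb E[x_i\mid Y]=\frac{\varepsilon}{\sqrt d}\,\mathbb E[\langle Z_i,g\rangle\mid Y]=-\frac{\varepsilon}{\sqrt d}\,\frac{\operatorname{div}_i(pu)}{p}.$$
Here $p$ is the density of $Y$, and $\operatorname{div}_i$ and $\nabla_i$ act on $Y_i$.

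Two integrations by parts in $Y_i$ give the Bochner identity
$$\mathbb E\Big(\frac{\operatorname{div}_i(pu)}p\Big)^2=\mathbb E\big[u^\top(-\nabla_i^2\log p)u\big]+\mathbb E\operatorname{tr}\big[(\nabla_iu)^2\big].$$
All terms are integrable, being polynomials in $Y$ and in posterior moments of $B$. Now $-\nabla^2\log p=I-\operatorname{Cov}(T\mid Y)\preceq I$ and $\nabla u=\operatorname{Cov}(g,T\mid Y)$. Summing over $i$,
$$\mathbb E\|\mathbb E[x\mid Y]\|^2\le\frac{\varepsilon^2}{d}\Big(D_m\,\mathbb E\|u\|^2+\mathbb E\|\operatorname{Cov}(g,T\mid Y)\|_F^2\Big).\tag{9}$$

We may replace the posterior in (9) by $\mu$ at an exponentially small cost. Indeed, for $\psi\in\{x,g,T,g\otimes T\}$,
$$\|\mathbb E[\psi\mid Y]-\mathbb E_\mu\psi\|\le\mathbb E\Big[\mathbf 1_{B\notin\Omega}\big(\|\psi\|+\sup_\Omega\|\psi\|\big)\Bigm|Y\Big].$$
Since $\|\psi\|\lesssim\sqrt d(1+\|B\|)^{2M}$, the right side has exponentially small $L^4$ norm. The event $Y\notin\mathcal E$ also contributes an exponentially small amount.

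For $Y\in\mathcal E$, (7) gives
$$\|\operatorname{Cov}_\mu(g,T)\|_F^2\le\mathbb E_\mu\|g\|^2\,\|\operatorname{Cov}_\mu(T)\|\lesssim1.$$
Next expand $Q_{-m}$ around $G_{-m}$. Terms with one factor $Q_l-G_l$ have mean zero, and the higher terms have norm $\lesssim\xi^2/d$. Therefore
$$\|\mathbb E_\mu g\|^2=v^\top c_m(\mathbb E_{\mu\otimes\mu}Q_{-m})c_m^\top v\le v^\top c_mG_{-m}c_m^\top v+K/d.$$

Insert these bounds and (8) into (9). Since $\bar A_mP_m=A_m^\circ$ is bounded and $c_m=(I-P_m)c_m$, we obtain
$$\bar G_m\lesssim P_m+\varepsilon^2c_m\bar G_{-m}c_m^\top+I/d.$$
Lemmas 10 and 11(a) give $\bar G\lesssim H+I/d$. Markov's inequality for the $\zeta_m$ completes the proof. ∎

### B.2 Moving the Core into the Format

Suppose $\rho(\Theta,\mathcal F)<1$, and choose $C''\in\mathcal F$ at which the objective in Definition 3 is below 1. Put
$$\Delta=C''\times\Pi-\Theta=(C''-\Theta)\times\Pi-(\Theta-\Theta\times\Pi).$$
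Then $\Theta+\Delta\in\mathcal F$. Since $\Pi H^+\Pi\preceq2H$, Lemma 11(b) gives
$$\|\Delta\|_{H^+}\lesssim1,\qquad\|\Delta\|\lesssim\sqrt d.\tag{10}$$

In addition to $(A^\circ,Y)$, observe a tensor $Y'$. It equals $Z'$ in one experiment and $\varepsilon\Delta\times A+Z'$ in the other, where $Z'$ is independent standard Gaussian noise.

Condition on $(A^\circ,Y)$, and replace the posterior by $\mu$. The replacement costs at most $e^{-d}$ in expected total variation. The chi-square divergence between the resulting laws of $Y'$ is
$$\mathbb E_{\mu\otimes\mu}\exp\big(\varepsilon^2\langle\Delta,\Delta\times Q\rangle\big)-1.\tag{11}$$

On the event of Lemma 13, expand $\langle\Delta,\Delta\times Q\rangle$ around $Q=G$.

- The constant term is $\|\Delta\|_G^2\lesssim1$.
- The term linear in $Q_m-G_m$ is at most $\xi d^{-1/2}\operatorname{tr}(\Delta_{(m)}G_{-m}\Delta_{(m)}^\top)\lesssim\xi\|\Delta\|_{H^+}^2$.
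- Each higher term is $\lesssim\xi^2\|\Delta\|^2/d$, because $Q$ and $G$ are bounded.

By (10), the exponent in (11) is at most $K\varepsilon^2(1+\xi^2)$. Lemma 13 and Jensen's inequality then bound (11) by $K\varepsilon^2$.

Fix $\varepsilon$ small enough that the two experiments are within $\eta/2$ in total variation. Add $\varepsilon\Theta\times A+Z$ to $Y'$ and divide by $\sqrt2$. This shows that the laws of
$$\tfrac{\varepsilon}{\sqrt2}\,\Theta\times A+Z\qquad\text{and}\qquad\tfrac{\varepsilon}{\sqrt2}\,(\Theta+\Delta)\times A+Z\tag{12}$$
are within $\eta/2$.

It remains to pass to model (1). Let $F$ be the $n\times q$ factor matrix, and put $k=2q/\eta$. By Markov's inequality, $F^\top F\preceq knI$ with probability at least $1-\eta/2$. On that event, the stacked sample can be simulated from $\widetilde Y=\sqrt{kn}\,C\times A+Z$ and fresh Gaussian noise $Z''$ as
$$\widetilde Y\times_0\frac{F}{\sqrt{kn}}+Z''\times_0\Big(I-\frac{FF^\top}{kn}\Big)^{1/2}.$$
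Take $\Theta=\sqrt{2kn}\,C/\varepsilon$. If $2kn/\varepsilon^2<n^*$, then $\rho(\Theta,\mathcal F)<1$. Now (12) proves part (i) with $C'=\varepsilon(\Theta+\Delta)/\sqrt{2kn}$. ∎

## Appendix C: Validity and Power of the Selector

### C.1 Proof of Proposition 4

Let $L^*=\operatorname{span}(S_1^\sharp,\dots,S_n^\sharp)$. By Definition 1, $L^*$ belongs to every format that holds.

For the calibration or test batch, condition on all signals, all first halves and all earlier batches. The weights and the projections used in its statistics are then fixed. The statistics $a_m(L^*,s)$ and $\tau_{L^*}(Y_{\rm tst}(s))$ are unchanged when an element of $L^*$ is added to any $X_i^\sharp$. They are therefore functions of $(s_iV_i^\sharp)_i$ alone.

By Condition 2, the conditional law of $(V_i^\sharp)_i$ is invariant under sign changes. Hence $\mathbb P(p_m(L^*)\le t)\le t$ for $0\le m\le M$. A union bound gives $\mathbb P(L^*\in\mathcal L)\ge1-\alpha$. ∎

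### C.2 Proof of Theorem 5(ii)

The selector is scale invariant, so taking $\sigma=1$ loses nothing. We work on the intersection of a bounded number of events, none of which depends on the candidate $L$. By enlarging constants, we make their total failure probability at most $\eta$.

The phrase "most $s$" means all but a fraction $\alpha/(10M+10)$. If a bound holds with sufficiently high probability for each fixed $s$, then Fubini's theorem and Markov's inequality give it for $s=\mathbf 1$ and for most $s$.

The Gram matrices of the Gaussian loadings satisfy
$$\|A_m^\top A_m-\kappa_mI\|\lesssim d^{-1/2},\tag{13}$$
where $\kappa_m\asymp1$ is the number of rows divided by $d$. This also holds for each half of $A_1$.

**Step 1: The weights.** Suppose $S$ has mode ranks at most $r$, and $\widehat U$ is a Tucker fit of $S+Z$. Then $\widehat S=(S+Z)\times\widehat U\widehat U^\top$ is a least-squares fit, so $\|\widehat S-S\|^2\le2\langle Z,\widehat S-S\rangle$. By (F1),
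$$\|S-S\times\widehat U\widehat U^\top\|\le\|S-\widehat S\|\lesssim\|Z\|_{\rm inj}.\tag{14}$$

In the score batch, $\|Z\|_{\rm inj}\lesssim\sqrt n$, and the factor matrix has singular values of order $\sqrt n$. Thus projection onto $\widehat U^\flat$ changes $C\times A^\flat$ by a bounded amount. Let $N$ be the matrix with columns $\operatorname{vec}(C_k\times A^\flat\times\widehat U^{\flat\top})$. By (13) and the assumption on $C_{(0)}$, its smallest singular value is at least 8.

Consider another batch, of size $n'$, with factor matrix $F$. Its score matrix is $FN^\top+Z$, with $Z$ standard Gaussian. For a unit vector $v$, choose $x$ with $N^\top x=v$ and $\|x\|\le1/8$. Then $Fv+Zx$ lies in the column space of $W$. Since $\|Z\|\le2\sqrt{n'}$ and $\|Fv\|\ge\sqrt{n'}/2$, we get $\|W^\top Fv\|\ge\sqrt{n'}/4$.

Given $A$ and the score batch, the score rows are i.i.d. centered Gaussian vectors. The column space of $W$ is therefore uniformly distributed, and $\mathbb E\|w_i\|^4\lesssim n^{-2}$. Markov's inequality gives
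$$\max_i\|w_i\|^2\lesssim n^{-1/2}\le d^{-1/2}.\tag{15}$$

Put $B(s)=W^\top\operatorname{diag}(s)F/\sqrt n$. We have shown that $B(\mathbf 1)$ has singular values of order one. The average of $\|B(s)\|_F^2$ over $s$ is
$$n^{-1}\sum_i\|w_i\|^2\|f_i\|^2\lesssim n^{-1/2}.$$
Hence $\|B(s)\|\lesssim n^{-1/4}$ for most $s$. With observed factors, $W$ spans the columns of $F$, and these conclusions hold without any condition on $C$.

From now on, condition on the loadings, the factors and all first halves. Write $A$ for the loadings of the second half, and put $\Theta=\sqrt n\,C$ and $T=\Theta\times A$. Each batch satisfies
$$Y(s)=T\times_0B(s)+Z(s).$$
For each $s$, the tensor $Z(s)$ is standard Gaussian. Different batches are independent.

**Step 2: Training attains the visibility.** By (14), and because the training spaces increase,
$$\|T-T\times\widehat U^t\widehat U^{t\top}\|\lesssim\sqrt d\qquad\text{for all }t.\tag{16}$$
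Define $O^t=A^\top\widehat U^t\widehat U^{t\top}A$ and $G^t=O^t+I/d$. We verify the hypotheses of Lemma 12.

Let $P_m^0$ be the spectral projection of $A_m^\top A_m-O_m^0$ onto $[0,\kappa_m/2]$. By (13) and (16), $\|\Theta-\Theta\times P^0\|\lesssim\sqrt d$. Moreover,
$$\|P_m^0v\|\lesssim\|(\kappa_mI-A_m^\top A_m+O_m^0)v\|\lesssim\|(O_m^0)^{1/2}v\|+\|v\|/\sqrt d,$$
so $P^0\lesssim G^0$.

Now maximize (4) over projections $P\preceq P^0$. Comparison with $P^0$ gives the first part of (3). Removing any one direction from $P_m$ cannot increase the objective, which gives the second part.

Next consider the matrix $\Lambda=(Y_{t+1})_{(m)}\widehat U_{-m}^t$. It has a bounded number of columns and equals $A_m\Xi+Z$. Here $Z$ is standard Gaussian given the earlier batches, and $\Xi\Xi^\top\asymp\Gamma_m(O^t)$. We may assume that $\|A_m^\top Z\|\lesssim1$ and $\|Z\|\lesssim\sqrt d$.

Put $|x|^2=\|\Xi x\|^2+d\|x\|^2$. By (13),
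$$\|\Lambda x\|\lesssim|x|,\qquad\langle A_mv,\Lambda x\rangle\ge\kappa_mv^\top\Xi x-K\|v\|\,|x|/\sqrt d.$$
Let $P_\Lambda$ project onto the column space of $\Lambda$. Maximizing over $|x|=1$ gives
$$\Phi_m(O^t)\lesssim\Xi(\Xi^\top\Xi+dI)^{-1}\Xi^\top\lesssim A_m^\top P_\Lambda A_m+I/d.$$

By (13) and (16), $\Gamma_m(I)\lesssim\Gamma_m(O^t)+dI$. Therefore
$$\Gamma_m(G^t)\preceq\Gamma_m(O^t)+K\Gamma_m(I)/d\lesssim\Gamma_m(O^t)+I.$$
Combining the last two displays,
$$\Phi_m(G^t)\lesssim A_m^\top P_\Lambda A_m+I/d\preceq G_m^{t+1}.\tag{17}$$

Lemma 12 now gives $H:=H(\varepsilon\Theta)\lesssim G^{t_0}$ for a constant $\varepsilon\le1$. Hence $H\preceq\Phi(H)\lesssim\Phi(G^{t_0})$. The first inequality in (17) also applies to the calibration batch. With $\Sigma=\widetilde P+I/d$, it yields
$$H+I/d\lesssim\widetilde G:=A^\top\Sigma A.\tag{18}$$

In the calibration batch, $(I-\widetilde P_m)A_m\Xi=-(I-\widetilde P_m)Z$ has norm $\lesssim\sqrt d$. Together with (16), this gives
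$$\|T-T\times\widetilde P\|\lesssim\sqrt d.\tag{19}$$

**Step 3: Consequence of passing calibration.** Let $L\in\mathcal L\cap\mathcal F$ for some format $\mathcal F$. Fix $m$. Write $U$ for the column space of $A_m$, write $U'=U_m(L)$, and let $D$ be the number of rows of $A_m$. We claim that
$$\|P_{U'}u\|^2\le\|P_Uu\|^2+K\|u\|^2/\sqrt d\qquad\text{for all }u\in\operatorname{range}\widetilde P_m.\tag{20}$$

The noise part of $\Lambda_m(s)$ is $Z_m(s)=\sum_is_iw_i^\top\otimes V_{i,m}$. The $V_{i,m}$ are independent standard Gaussian matrices with a bounded number of columns. For $s=\mathbf 1$ and for most $s$,
$$\|Z_m(s)^\top Z_m(s)-DI\|\lesssim\sqrt d.$$

A standard Gaussian matrix with $D$ rows satisfies $\mathbb E\|Z\operatorname{diag}(a)\|\le\|a\|_2+\sqrt D\|a\|_\infty$. By (15), we may therefore assume
$$\Big\|\sum_i\|w_i\|^2V_{i,m}V_{i,m}^\top\Big\|\lesssim\sqrt d.$$
The matrix in this display is the average of $Z_m(s)Z_m(s)^\top$ over $s$. Since $\dim(U+U')\le2r$, it follows that $\|P_{U+U'}Z_m(s)\|^2\lesssim\sqrt d$ for most $s$.

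Projection onto $(U+U')^\perp$ removes the signal. Thus $a_m(L,s)^2\ge D-K\sqrt d$ outside a fraction $\alpha/(5M+5)$ of the signs. Since $p_m(L)>\alpha/(M+1)$, the same bound holds at $s=\mathbf 1$.

For $u=\Lambda_m(\mathbf 1)x$, we now have
$$\|(I-P_{U'})u\|^2\ge(D-K\sqrt d)\|x\|^2,\qquad\|(I-P_U)u\|^2\le(D+K\sqrt d)\|x\|^2.$$
The first inequality gives $\|x\|^2\lesssim\|u\|^2/d$. Subtracting the two proves (20).

**Step 4: Consequence of passing the test.** The projections $\widetilde P$ have bounded rank and are independent of the test noise. By (F2), $\tau_L(Z(s))\le\tau_{\{0\}}(Z(s))\lesssim1$ for $s=\mathbf 1$ and for most $s$. Since $\tau_L$ is a seminorm, Step 1 gives
$$\tau_L(Y_{\rm tst})\ge\tau_L(T)/K-K,\qquad\tau_L(Y_{\rm tst}(s))\le Kn^{-1/4}\tau_L(T)+K,$$
where the second bound holds outside a fraction $\alpha/(5M+5)$ of the signs.

As $n$ is large and $p_0(L)>\alpha/(M+1)$, we conclude that $\tau_L(T)\lesssim1$. By (F1), there is a tensor $T'$ with slices in $L$ such that
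$$\|T-T'\|\lesssim\sqrt d,\qquad\|T-T'\|_\Sigma^2\le\|(T-T')\times\widetilde P\|^2+K\|T-T'\|^2/d\lesssim1.\tag{21}$$

**Step 5: Returning to the core space.** Let $\Pi$ be the projections of Lemma 11(b) for the core $\varepsilon\Theta$. Define
$$R_m=\Pi_m\widetilde G_m^{-1}A_m^\top\Sigma_m,\qquad C'=T'\times R.$$
Then $C'\in\mathcal F$ and $R_mA_m=\Pi_m$. By (18),
$$d^{-1/4}\|R_mx\|\le\|H_m^{1/2}R_mx\|\lesssim\|\Sigma_m^{1/2}x\|.\tag{22}$$
Since $\Theta\times\Pi-C'=(T-T')\times R$, we obtain from (21), (22) and Lemma 11(b) that
$$\|\Theta-C'\|_H\lesssim1.\tag{23}$$

To bound $\|\Theta-C'\|$, we first show that $R_m$ is bounded on $U'=U_m(L)$. For a unit vector $v$, put $y=\widetilde G_m^{-1}\Pi_mv$ and $u=\widetilde P_mA_my$. Then $R_m^\top v=u+A_my/d$, and (18) gives
$$\|u\|^2+\|A_my\|^2/d=v^\top\Pi_m\widetilde G_m^{-1}\Pi_mv\lesssim\sqrt d.$$
In particular, $\|A_my/d\|\lesssim1$. Since $A_m^\top R_m^\top v=\Pi_mv$, we also have $\|P_Uu\|\lesssim1$. Now (20) gives $\|P_{U'}u\|\lesssim1$, and hence $\|R_mP_{U'}\|\lesssim1$.

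Next decompose
$$R_m(T-T')_{(m)}=R_m(T-T')_{(m)}\widetilde P_{-m}+R_mT_{(m)}(I-\widetilde P_{-m})-R_mT'_{(m)}(I-\widetilde P_{-m}).$$
The first term has norm $\lesssim d^{1/4}$ by (21) and (22). The other two have norm $\lesssim\sqrt d$ by (19) and (21), because $R_m$ is bounded on each of $U$ and $U'$.

Put $E_m=A_mR_m$. Lemma 11(b) gives $\|T\times_mE_m-T\|\lesssim\sqrt d$. The preceding bound and (21) then give $\|T'\times_mE_m-T'\|\lesssim\sqrt d$. Each $E_l$ is bounded on $U_l(L)$, so telescoping over the modes yields $\|T'\times E-T'\|\lesssim\sqrt d$.

Since $T'\times E=C'\times A$, (13) and (21) imply $\|\Theta-C'\|\lesssim\sqrt d$. With (23), this proves $\rho(\varepsilon\sqrt n\,C,\mathcal F)\lesssim1$. By (2), $n\lesssim n^*(C,\mathcal F)$.

This holds on one event for every format that is not rejected, which proves part (ii). ∎

## Appendix D: Proofs of the Corollaries

**Corollary 6.** Since $0\preceq H\preceq I$,
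$$\delta\sqrt{x/d}\le\rho(\sqrt x\,C,\mathcal F)\le2\delta\sqrt x.$$
This gives the lower bound and the first upper bound.

Let $P_m$ project onto the column space of $C_{(m)}$. If $x\lambda^2\ge2^{M-1}d$, then $\Phi(P/2)\succeq P/2$, so $H\succeq P/2$. For every $C'\in\mathcal F$,
$$\|\sqrt x\,C-C'\|_H\ge2^{-M/2}\|\sqrt x\,C-C'\times P\|\ge2^{-M/2}\delta\sqrt x.$$
This gives the second upper bound. ∎

**Corollary 7.** Put $\Theta=\sqrt x\,C$. The mode-$m$ Gram matrix of $\Theta\times H^{1/2}$ is
$$H_m^{1/2}\Gamma_m(H)H_m^{1/2}=dH_m^2(I-H_m)^{-1}.$$
If $\lambda_{k+1}(H_m)\ge d^{-1/2}$, its $(k+1)$th eigenvalue is at least 1. The Eckart–Young theorem then gives $\rho\ge1$, so $x\ge n^*$.

Otherwise $\Theta\times\Pi\in\mathcal F$. Lemma 11(b) gives $\rho\lesssim1$, and (2) gives $x\lesssim n^*$. ∎

**Corollary 8.** Any two index triples in the support of $C$ differ in at least two positions. Hence $\Phi$ preserves diagonal tuples, and $H(\sqrt x\,C)$ is diagonal.

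Put $t=x\theta^2/d$, and consider $4/d\le t\le1$. Then $x\lambda^2\ge4d$. Half the projection onto $\operatorname{span}(e_*,e_0)$, taken in all three modes, satisfies $J\preceq\Phi(J)$. The entries of $H$ at $e_*$ and $e_0$ therefore lie in $[1/2,1]$.

Let $h_j$ be the entry at $e_j$, in mode 1 for odd $j$ and in mode 2 for even $j$. Put $h_{\ell+1}=0$. For $1\le j\le\ell$, the fixed-point equation reads
$$\frac{h_j}{1-h_j}=t\,(g_jh_{j-1}+g_j'h_{j+1}),$$
where $g_j,g_j'\in[1/2,1]$ are entries of $H_3$. It follows that $h_j\ge th_{j-1}/4$ and $\max_{i\ge j}h_i\le2t\max_{i\ge j-1}h_i$. Thus
$$\tfrac12(t/4)^j\le h_j\le(2t)^j.$$
The smallest nonzero eigenvalue in the mode containing $e_\ell$ is therefore of order $t^\ell$. By Corollary 7 and monotonicity in $x$, the critical value satisfies $t\asymp d^{-1/(2\ell)}$. ∎
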